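\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite,lettrine}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\IM}{\mathsf{IM}}
\newcommand{\EX}{\mathsf{EX}}
\newcommand{\NZ}{\mathsf{NZ}}
\newcommand{\wt}{\widetilde{w}_t^h}
\newcommand{\qh}{\widehat{q}^{\,r}}

\begin{document}

\title{A One-Price Proof of the Four-Threshold Dispatch of Renewable-Colocated Desalination Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the four-threshold dispatch theorem of Alahmed, Botterud, and Amin for a net-metered desalination plant with thermal and reverse osmosis units. The setting is theirs: renewable output is known, conversion functions are strictly concave, fuel costs are strictly convex, minimum output covers water demand, and the marginal value of electricity in reverse osmosis lies between the export and import prices. We bound the profit by the profit under one flat electricity price, and choose that price so that the bound is attained. A single chain of inequalities then establishes the existence, uniqueness, and form of the optimal dispatch in all five regions. Only one-variable calculus is used. The original statement also calls two auxiliary prices unique. We prove that they are unique at all but finitely many renewable levels, and show by example that exceptions occur. The dispatch itself is unique without exception.
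\end{abstract}

\section{Introduction}\label{sec:intro}
\lettrine{A}{} water desalination plant (WDP) can both produce and consume electricity. Its thermal desalination plant (TDP) generates power along with water, its reverse osmosis desalination plant (RODP) turns power into water, and colocated renewables add to the supply. Under net metering, the balance is bought at one price or sold at another, so the profit has a kink where the plant neither imports nor exports.

Alahmed, Botterud, and Amin \cite[Thm.~1]{ABA} showed that, under a condition on the tariff, four thresholds on the renewable output determine the most profitable dispatch. This paper derives their result by comparing net metering with a flat tariff, under which there is no kink and every setpoint can be chosen separately.

\subsection{Related Work}
The only earlier proof of the theorem that we know is the one in \cite{ABA}. It forms import, export, and net-zero subproblems and invokes Slater's condition for each. It then solves their Karush--Kuhn--Tucker (KKT) systems, which carry four bound multipliers per period, divides the net-zero system into three cases, and selects among the regional solutions. Zhao and Alahmed \cite{ZA} take the same route for a single-period plant with linear conversion and an electrolyzer.

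The underlying threshold structure is that of Alahmed and Tong \cite{AT} for net-metered households. Their dynamic net metering rule \cite{DNEM} announces the import price, the export price, or a balancing price between the two. We select our price by the same rule.

The closest argument is due to Jeon, Tong, and Zhao \cite[App.~A]{JTZ}. For an energy community, they write the objective as the minimum of two flat-price objectives, one at the import price and one at the export price. They settle the two outer zones by attaining these bounds, and treat the net-zero zone in a separate step. We use the bound at every intermediate price as well, so that the net-zero regions need no optimality argument of their own.

The principle behind such bounds is classical. That a maximizer of a priced objective is optimal for the resources it uses is Everett's observation \cite{Everett}. Searching over one price is the equal incremental cost method of economic dispatch \cite{WWS} and is standard in resource allocation \cite{Pat}. We claim none of these ideas as new, and our proof relies on no result from these works or from \cite{ABA}.

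\subsection{Main Contributions}
Our contribution is a self-contained proof of the four-threshold dispatch, under the assumptions of \cite{ABA}, whose whole optimality argument is
\begin{equation}\label{eq:chain}
\Pi(\bm x)\le\Pi_\mu(\bm x)<\Pi_\mu(\bm x(\mu))=\Pi(\bm x(\mu)).
\end{equation}
Here $\Pi$ is the true profit, $\Pi_\mu$ is the profit at a suitable flat price $\mu$, $\bm x(\mu)$ is the best dispatch at that price, and $\bm x$ is any other feasible dispatch. The proof needs no regional subproblems, KKT conditions, constraint qualification, or bound multipliers. Nor does it first establish that $\Pi$ is concave or that an optimum exists. The four thresholds are the values of one monotone function at four prices.

One auxiliary clause of the original statement needs a correction. The prices $\mu^{\NZ_1}$ and $\mu^{\NZ_2}$, called unique in \cite{ABA}, can fail to be unique when the TDP is saturated in every period. We prove that they are unique otherwise, and that the choice among them never affects the dispatch.

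\subsection{Notation and Paper Organization}
We keep the symbols of \cite{ABA}. In particular, $[x]^\pm:=\max\{0,\pm x\}$ and $[x]_{[a,b]}:=\max\{a,\min\{x,b\}\}$. Sums over $t$ run from $1$ to $T$. The model is in \S\ref{sec:form} and the theorem in \S\ref{sec:opt}. In \S\ref{sec:general} we record what the argument gives for other tariffs, \S\ref{sec:num} contains the example with non-unique prices, and \S\ref{sec:conc} concludes. The proofs are in Appendix~\ref{app:proofs}.

\section{WDP Model and Dispatch Problem}\label{sec:form}

\subsection{WDP Resources}
In period $t\in\{1,\dots,T\}$, the TDP burns fuel $p_t^h\ge0$ at cost $C_t^h(p_t^h)$. It yields water $w_t^h=f_t^h(p_t^h)$ and electricity $w_t^h/\eta_t^h$, where $\eta_t^h>0$. The RODP uses electricity $q_t^r\ge0$ and yields water $w_t^r=f^r(q_t^r)$. The total renewable output over the $T$ periods is a known number $s\ge0$.

The functions $f_t^h,f^r,C_t^h:\R_+\to\R_+$ are continuously differentiable. Both $f_t^h$ and $f^r$ are strictly increasing and strictly concave, so their derivatives are positive and strictly decreasing. The cost $C_t^h$ is non-decreasing and strictly convex. We write $\phi^r$ for the inverse of $(f^r)'$. The operating limits are
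\begin{equation}\label{eq:limits}
w_t^h\in[\underline w^h,\overline w^h],\qquad q_t^r\in[\underline q^r,\overline q^r],
\end{equation}
and we set $\underline w^r:=f^r(\underline q^r)$ and $\overline w^r:=f^r(\overline q^r)$. The TDP is \emph{saturated} in period $t$ if $w_t^h\in\{\underline w^h,\overline w^h\}$ or $p_t^h=0$.

\subsection{WDP Payments and Profit}
A dispatch is a vector $\bm x=(p_t^h,q_t^r)_{t=1}^T$. Its net electricity exchange, electricity payment, and profit are
\begin{align*}
z&=\sum_t\big(q_t^r-w_t^h/\eta_t^h\big)-s,\\
P(z)&=\pi^+[z]^+-\pi^-[z]^-+\pi^0,\\
\Pi(\bm x)&=\sum_t\big(\pi^w(w_t^h+w_t^r)-C_t^h(p_t^h)\big)-P(z).
\end{align*}
The import and export prices satisfy $\pi^+\ge\pi^-\ge0$, and $\pi^0$ is a fixed charge. The water price $\pi^w$ is positive, as it must be in \cite[Thm.~1]{ABA}, whose formulas divide by it.

\subsection{Profit-Maximizing Dispatch}
The plant maximizes $\Pi$ subject to \eqref{eq:limits} and the demand constraint $\sum_t(w_t^h+w_t^r)\ge\mathcal W$. As in \cite{ABA}, the problem is feasible and $T(\underline w^h+\underline w^r)\ge\mathcal W$. The demand constraint therefore follows from \eqref{eq:limits}, and the feasible set is a product of $2T$ intervals.

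\section{Optimal WDP Dispatch}\label{sec:opt}

\subsection{Dispatch Policy}
The marginal cost of TDP electricity, net of water revenue, is
\begin{equation}\label{eq:m}
m_t(p):=\eta_t^h\left(\frac{(C_t^h)'(p)}{(f_t^h)'(p)}-\pi^w\right).
\end{equation}
It is continuous and strictly increasing, because the numerator is nonnegative and strictly increasing while the denominator is positive and decreasing. Let $p_t^h(\mu)$ be the root of $m_t(p)=\mu$, which is the stationarity equation \cite[Eq.~(8)]{ABA} rearranged. The root is presumed to exist in \cite{ABA}. To cover every $\mu\in\R$, we put $p_t^h(\mu)=0$ below the range of $m_t$ and $p_t^h(\mu)=\infty$ above it.\footnote{The latter occurs only if $m_t$ is bounded. Since $(C_t^h)'(p)\ge(C_t^h)'(1)>0$ for $p\ge1$, the derivative $(f_t^h)'$ then stays away from zero. Hence $f_t^h(p)\to\infty$, the output $\overline w^h$ is attainable, and we read $f_t^h(\infty)=\infty$.} Define
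\begin{align*}
\wt(\mu)&:=\big[f_t^h(p_t^h(\mu))\big]_{[\underline w^h,\overline w^h]},\\
\Qc(\mu,q^r)&:=Tq^r-\sum_t\wt(\mu)/\eta_t^h .
\end{align*}
The inverse of $m_t$ is continuous and increasing, so each $\wt$ is continuous and non-decreasing. Finally, the marginal values of electricity at the two RODP limits are
\[
\delta_{\NZ_1}:=\pi^w(f^r)'(\underline q^r),\qquad
\delta_{\NZ_2}:=\pi^w(f^r)'(\overline q^r).
\]

\begin{theorem}[Four-threshold dispatch, after \cite{ABA}]\label{thm:main}
In the model of \S\ref{sec:form}, suppose that $\pi^+\ge\delta_{\NZ_1}\ge\delta_{\NZ_2}\ge\pi^-$, and let
\begin{align*}
\Gamma_{\IM}&:=\Qc(\pi^+,\underline q^r),&\Gamma_{\NZ_1}&:=\Qc(\delta_{\NZ_1},\underline q^r),\\
\Gamma_{\NZ_2}&:=\Qc(\delta_{\NZ_2},\overline q^r),&\Gamma_{\EX}&:=\Qc(\pi^-,\overline q^r).
\end{align*}
Then $\Gamma_{\IM}\le\Gamma_{\NZ_1}\le\Gamma_{\NZ_2}\le\Gamma_{\EX}$. For each $s\ge0$ there is exactly one optimal dispatch. Its outputs in the import (IM), net-zero (NZ), and export (EX) modes are as follows.
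\begin{center}\footnotesize\normalfont
\renewcommand{\arraystretch}{1.4}\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llll@{}}
\toprule
Mode & Renewables & $w_t^{h\ast}$ & $w_t^{r\ast}$\\ \midrule
IM & $s<\Gamma_{\IM}$ & $\wt(\pi^+)$ & $\underline w^r$\\
NZ & $\Gamma_{\IM}\le s<\Gamma_{\NZ_1}$ & $\wt(\mu^{\NZ_1})$ & $\underline w^r$\\
NZ & $\Gamma_{\NZ_1}\le s\le\Gamma_{\NZ_2}$ & $\wt(\mu^{\NZ})$ & $f^r(\phi^r(\mu^{\NZ}/\pi^w))$\\
NZ & $\Gamma_{\NZ_2}<s\le\Gamma_{\EX}$ & $\wt(\mu^{\NZ_2})$ & $\overline w^r$\\
EX & $s>\Gamma_{\EX}$ & $\wt(\pi^-)$ & $\overline w^r$\\ \bottomrule
\end{tabular}
\end{center}
Here $\mu^{\NZ_1}$, $\mu^{\NZ}$, and $\mu^{\NZ_2}$ are roots of, respectively,
\begin{equation}\label{eq:roots}
\begin{gathered}
\Qc(\mu,\underline q^r)=s,\qquad \Qc\big(\mu,\phi^r(\mu/\pi^w)\big)=s,\\
\Qc(\mu,\overline q^r)=s.
\end{gathered}
\end{equation}
In each NZ row a root exists, and all roots give the same dispatch. The root $\mu^{\NZ}$ is unique. So are $\mu^{\NZ_1}$ and $\mu^{\NZ_2}$, except possibly when the TDP is saturated in every period, which happens for only finitely many $s$ in their rows.
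\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

The exception in the last sentence is absent from \cite{ABA}. It cannot be removed, as \S\ref{sec:num} shows.

\subsection{The Thresholds as Points on One Demand Curve}
Define the RODP response to a flat price, and the plant's net demand before renewables, by
\begin{equation}\label{eq:N}
\begin{aligned}
\qh(\mu)&:=\phi^r\big([\mu]_{[\delta_{\NZ_2},\delta_{\NZ_1}]}/\pi^w\big),\\
N(\mu)&:=\Qc(\mu,\qh(\mu)).
\end{aligned}
\end{equation}
Both are continuous and non-increasing, since $\phi^r$ and each $-\wt$ are. Let $\bm x(\mu)$ be the dispatch with $w_t^h=\wt(\mu)$ and $q_t^r=\qh(\mu)$ for all $t$.

Every row of the table is $\bm x(\mu)$ for some price $\mu$. That price moves down the curve $N$ from $\pi^+$ to $\pi^-$ as $s$ grows, and the two inner thresholds mark where it passes $\delta_{\NZ_1}$ and $\delta_{\NZ_2}$. The same curve appears in the receding-horizon algorithm of \cite{ABA}, where it is used to implement the theorem. Here it is used to prove it.

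\section{General Tariffs and Profit Sensitivity}\label{sec:general}
The position of $\delta_{\NZ_1}$ and $\delta_{\NZ_2}$ matters only for writing out the table. The other tariff orderings, treated case by case in \cite{ABA}, therefore need no further argument. Let $\Pi^\ast(s)$ denote the maximum profit.

\begin{proposition}[Dispatch and profit under any ordering]\label{prop:general}
In the model of \S\ref{sec:form}, with no condition on $\delta_{\NZ_1}$ and $\delta_{\NZ_2}$, choose $\mu\in[\pi^-,\pi^+]$ so that
\begin{equation}\label{eq:rule}
\begin{cases}
\mu=\pi^+ & \text{if } s<N(\pi^+),\\
N(\mu)=s & \text{if } N(\pi^+)\le s\le N(\pi^-),\\
\mu=\pi^- & \text{if } s>N(\pi^-).
\end{cases}
\end{equation}
Such a price exists. For any such price, $\bm x(\mu)$ is the unique optimal dispatch, and
\begin{equation}\label{eq:super}
\Pi^\ast(s')\le\Pi^\ast(s)+\mu\,(s'-s)\qquad\text{for all } s'\ge0 .
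\end{equation}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

Thus $\Pi^\ast$ is concave, and its slope is $\mu$ at every $s>0$ where it is differentiable.

\section{Numerical Example}\label{sec:num}
Take $T=1$, $\mathcal W=0$, $\pi^w=\eta_1^h=1$, $\pi^+=2$, $\pi^-=1/10$, and
\begin{gather*}
f_1^h(u)=f^r(u)=\ln(1+u),\qquad C_1^h(p)=p^2/2,\\
[\underline w^h,\overline w^h]=[\ln\tfrac53,\ln2],\qquad[\underline q^r,\overline q^r]=[1,3].
\end{gather*}
Then $\delta_{\NZ_1}=1/2$ and $\delta_{\NZ_2}=1/4$, so the tariff condition holds strictly. Also $m_1(p)=p(1+p)-1$, so the stationarity equation has a root at every price in $[\pi^-,\pi^+]$.

The feasible fuel range is $[2/3,1]$, with $m_1(2/3)=1/9$ and $m_1(1)=1$. Hence $\widetilde w_1^h$ equals $\ln\frac53$ for $\mu\le1/9$, increases strictly on $[1/9,1]$, and equals $\ln 2$ for $\mu\ge1$. It follows that
\[
\Gamma_{\IM}=1-\ln2<\Gamma_{\NZ_1},\qquad \Gamma_{\NZ_2}<\Gamma_{\EX}=3-\ln\tfrac53 .
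\]
At $s=\Gamma_{\IM}$ the second row of the table applies, and every $\mu\in[1,2]$ solves $\Qc(\mu,\underline q^r)=s$. At $s=\Gamma_{\EX}$ the fourth row applies, and every $\mu\in[1/10,1/9]$ solves $\Qc(\mu,\overline q^r)=s$. So neither $\mu^{\NZ_1}$ nor $\mu^{\NZ_2}$ need be unique, even within $[\pi^-,\pi^+]$. By \eqref{eq:super}, $\Pi^\ast$ has a kink at both of these renewable levels.

\section{Conclusion}\label{sec:conc}
In the model of \cite{ABA}, the plant acts as though it faced one flat electricity price between the export and import prices. Comparing profits at that price proves the four-threshold dispatch and covers the other tariff orderings at the same time. The explicit setpoints rely on the feasible set being a product of intervals. Storage, ramping limits, or a binding water demand would couple the setpoints, and we have not treated them.

\appendices
\section{Mathematical Proofs}\label{app:proofs}

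\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Step 1: The flat tariff.}
For $\mu\in[\pi^-,\pi^+]$, let $\Pi_\mu$ be the profit with $P(z)$ replaced by $\mu z+\pi^0$:
\begin{align}
\Pi_\mu(\bm x)={}&\sum_t\Big(\big(\pi^w+\mu/\eta_t^h\big)f_t^h(p_t^h)-C_t^h(p_t^h)\Big)\notag\\
&+\sum_t\big(\pi^wf^r(q_t^r)-\mu q_t^r\big)+\mu s-\pi^0.\label{eq:flat}
\end{align}
Each summand has its own variable, which ranges over its own interval. A TDP summand has derivative $(f_t^h)'(p)\,(\mu-m_t(p))/\eta_t^h$, so it rises strictly up to $p_t^h(\mu)$ and falls strictly afterwards. As $f_t^h$ is continuous and strictly increasing, its only best feasible output is $\wt(\mu)$. An RODP summand has derivative $\pi^w(f^r)'(q)-\mu$, which falls strictly from $\delta_{\NZ_1}-\mu$ to $\delta_{\NZ_2}-\mu$ on $[\underline q^r,\overline q^r]$. Its only maximizer there is $\qh(\mu)$. Hence $\bm x(\mu)$ is the unique feasible maximizer of $\Pi_\mu$. Its net exchange is $N(\mu)-s$.

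\smallskip
\emph{Step 2: The comparison.}
For every dispatch $\bm x$, with net exchange $z$,
\begin{equation}\label{eq:gap}
\Pi_\mu(\bm x)-\Pi(\bm x)=(\pi^+-\mu)[z]^++(\mu-\pi^-)[z]^-\ge0 .
\end{equation}
Take $\mu=\pi^+$ if $s<N(\pi^+)$, and $\mu=\pi^-$ if $s>N(\pi^-)$. Otherwise take any $\mu\in[\pi^-,\pi^+]$ with $N(\mu)=s$, which the intermediate value theorem provides. Then $\bm x(\mu)$ imports only if $\mu=\pi^+$ and exports only if $\mu=\pi^-$, so \eqref{eq:gap} vanishes at $\bm x(\mu)$. For every feasible $\bm x\ne\bm x(\mu)$ we obtain
\[
\Pi(\bm x)\le\Pi_\mu(\bm x)<\Pi_\mu(\bm x(\mu))=\Pi(\bm x(\mu)).
\]
Thus $\bm x(\mu)$ is the unique optimal dispatch.

\smallskip
\emph{Step 3: Reading off the table.}
On the intervals
\[
[\delta_{\NZ_1},\pi^+],\qquad[\delta_{\NZ_2},\delta_{\NZ_1}],\qquad[\pi^-,\delta_{\NZ_2}],
\]
$\qh(\mu)$ equals $\underline q^r$, $\phi^r(\mu/\pi^w)$, and $\overline q^r$, respectively. The thresholds $\Gamma_{\IM},\Gamma_{\NZ_1},\Gamma_{\NZ_2},\Gamma_{\EX}$ are therefore
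\[
N(\pi^+)\le N(\delta_{\NZ_1})\le N(\delta_{\NZ_2})\le N(\pi^-),
\]
and the IM and EX rows are the choices $\mu=\pi^+$ and $\mu=\pi^-$ of Step~2. For $s$ in the first, second, or third NZ row, the intermediate value theorem gives a root of $N(\mu)=s$ in the first, second, or third interval. There, $N(\mu)=s$ is that row's equation in \eqref{eq:roots}, and $\bm x(\mu)$ is that row's dispatch.

It remains to compare roots. Each left side in \eqref{eq:roots} is a sum of non-increasing functions of $\mu$, so at two roots it agrees term by term. All roots thus give the same dispatch, and $\mu^{\NZ}$ is unique because $\phi^r$ is injective. If the TDP is unsaturated in some period $t$, every root equals $m_t(p_t^{h\ast})$. Otherwise each $w_t^{h\ast}$ lies in $\{\underline w^h,\overline w^h,f_t^h(0)\}$, and the first and third equations in \eqref{eq:roots} allow only finitely many $s$.
\hfill\qedsymbol

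\subsection{Proof of Proposition~\ref{prop:general}}
Steps 1 and 2 do not compare $\delta_{\NZ_1}$ or $\delta_{\NZ_2}$ with the grid prices, so they prove everything except \eqref{eq:super}. By \eqref{eq:flat}, replacing $s$ by $s'$ adds the constant $\mu(s'-s)$ to $\Pi_\mu$. The maximum of $\Pi_\mu$ becomes $\Pi^\ast(s)+\mu(s'-s)$, and by \eqref{eq:gap} this is at least $\Pi^\ast(s')$.
\hfill\qedsymbol

\end{document}
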